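# Reaching the Kesten–Stigum threshold on every signed network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the signed stochastic block model with $k$ clusters when the measurement graph is arbitrary and every edge has its own noise level. Assign each edge an explicit strength $\theta_e$ and retain it with probability $\theta_e$. We prove that whenever the retained graph has, on average, linearly many independent cycles, a polynomial-time algorithm predicts unseen signs with constant advantage. For $k=2$, no algorithm can do so otherwise. In particular, the Kesten–Stigum condition $\theta(d-1)>1$ suffices on every graph of average degree $d$.

We then let pairs be sampled with arbitrary small probabilities, at bounded expected degree. A semidefinite form of the SPONGE objective finds an informative partition down to the corresponding threshold, with no low-rank or expansion assumption. The proofs rest on one deterministic inequality for Gaussian iterative proportional fitting.

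## 1 Introduction

A signed network records which pairs of individuals are alike and which are opposed. Weak balance theory [Dav67] explains the signs by a hidden partition, with positive edges inside the clusters and negative edges between them. The two basic tasks are to find this partition and to predict signs that have not yet been seen [LHK10].

Cucuringu, Davies, Glielmo and Tyagi [CDGT19] proposed the spectral method SPONGE and analyzed it in a signed stochastic block model (SSBM). They observed that in this model the graph is independent of the clusters, so that only the signs carry information. They asked for a theory covering unequal sampling probabilities and noise levels, graphs of bounded average degree, and semidefinite methods.

Since the graph is only a choice of which pairs to measure, there is no reason for it to be Erdős–Rényi. Yet the algorithms known to reach the sharp threshold at bounded degree are analyzed on mean-field random graphs, and the results for general graphs lose constant factors. We show that the sharp threshold can be reached without any mean-field structure.

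**Contributions.**

- For every $k$, every graph and edge-dependent noise, we predict signs in polynomial time whenever an associated bond percolation has linearly many independent cycles (Theorem 2). For $k=2$ this condition is also necessary, so predicting with constant advantage has no computational gap on any graph.
- For arbitrary small sampling probabilities, we find an informative partition above an explicit threshold, again sharp for $k=2$ (Theorem 3). A spectral gap upgrades this to weak recovery in the usual global sense (Theorem 4). Both results tolerate a linear number of adversarial edits.
- We introduce a proof method for sharp thresholds, based on a log-determinant inequality (Theorem 1). It uses no trace method and examines only neighborhoods of bounded radius.

**Paper outline.** Section 2 reviews earlier work. Section 3 gives the fitting procedure and its inequality. Sections 4 and 5 treat prediction and clustering, and Section 6 lists open questions. Full proofs are in the appendices.

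**Notation.** Graphs are simple, with vertex set $[n]$. For an edge $e=\{i,j\}$ we write $y_e=(y_i,y_j)^T$, and $M_{[e]}$ for the $2\times2$ principal submatrix of $M$. Objects attached to $e$ are padded with zeros when added to $n$-dimensional ones. The norm $\|\cdot\|$ is Euclidean or spectral, and $\circ$ is the entrywise product.

A *message vector* $\mu$ is indexed by oriented edges, with $\mu_e=(\mu_{i\to j},\mu_{j\to i})^T$. For edge weights $w$, the non-backtracking operator is
$$(B_w\mu)_{i\to j}=\sum_{l\sim i,\ l\ne j}w_{il}\,\mu_{l\to i}.$$
We let $Z_\ell(w)$ be the sum, over oriented non-backtracking walks with $\ell$ edges, of the product of the weights, with $Z_0=n$.

## 2 Related literature

Spectral methods for signed clustering include the Signed Laplacian [K+10], the balanced normalized cut [CWD12] and SPONGE [CDGT19]. Cucuringu, Singh, Sulem and Tyagi [CSST21] treat general $k$ and sparse Erdős–Rényi graphs, without locating a threshold.

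**Sharp thresholds.** The Kesten–Stigum (KS) bound was predicted to govern efficient recovery in [DKMZ11], and for labeled edges in [HLM12, SLKZ16]. It was attained in the unsigned block model in [Mas14, MNS18, BLM18, AS18]. The closest general result is due to Stephan and Massoulié [SM22]. They allow weights and unequal probabilities $p_{ij}$, but work with an expected matrix of rank $n^{o(1)}$ and with $n\max p_{ij}=n^{o(1)}$. This excludes, for example, a subsampled hypercube.

Our matrix $H(w)$ below is the weighted Bethe Hessian [WF09, SKZ14]. Dong and McKenzie [DM26] proved that Bethe Hessian eigenvectors reach the KS bound in the ordinary block model. Robust and semidefinite algorithms at the KS bound are also known for that model [DdNS21, MRW24, PP26]. Like [MRW24, DM26], we build test vectors from planted labels in local neighborhoods.

**General graphs.** Abbe and Boix-Adserà [AB20] and Polyanskiy and Wu [PW20] bound the information between two labels by a percolation probability. Our impossibility statements are deduced from their bound, and Theorem 2 is an algorithmic converse to it. Positive results are known for grids at low noise [A+18] and for amenable graphs with side information [EM21]. On arbitrary graphs, Grothendieck-type arguments [GV16, MMV15] and online learning [HKS12, Chr14] apply when the degree is sufficiently large.

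Our update rule is classical iterative proportional fitting [SK86], and Christiano [Chr14] used the log-determinant as a regularizer for predicting edge labels. What is new, to our knowledge, is an analysis on graphs of large girth that loses no constant factor.

## 3 Gaussian fitting: a log-determinant formulation

For edge weights $w_e\in(-1,1)$, define
$$R(w_e)=\begin{pmatrix}1&w_e\\ w_e&1\end{pmatrix},\qquad H_e=R(w_e)^{-1}-I_2,\qquad H(w)=I+\sum_eH_e .$$

**Remark 1 (relation to SPONGE).** Give positive edges the weight $a$ and negative edges the weight $-b$, where $a,b\in(0,1)$. Let $L^\pm$ and $D^\pm$ be the Laplacians and degree matrices of the positive and negative subgraphs. With $\alpha_+=a/(1-a^2)$ and $\alpha_-=b/(1-b^2)$,
$$H(w)=I+\alpha_+(L^++\tau^-D^-)-\alpha_-(L^-+\tau^+D^+),$$
where $\tau^+=\alpha_+(1-a)/\alpha_-$ and $\tau^-=\alpha_-(1+b)/\alpha_+$. Thus $y^TH(w)y<0$ says that the SPONGE ratio of $y$, with $I/\alpha_+$ added to its numerator matrix, is less than $\alpha_-/\alpha_+$.

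The following procedure maintains the precision matrix $M$ of a Gaussian vector. It resets the marginal on each edge to have covariance $R(w_e)$.

**Procedure FIT.** Start with $M=I$. For each edge $e$ in turn:

1. Put $K_e=((M^{-1})_{[e]})^{-1}$ and $\Delta_e=I_2-K_e$. Announce $z_e=(\Delta_e)_{12}$.
2. Read $w_e$ and replace $M$ by $M+R(w_e)^{-1}-K_e$.

The number $z_e$ depends only on earlier weights. The matrix $K_e$ is the Schur complement of $M$ onto $e$, and the update replaces this Schur complement by $R(w_e)^{-1}$. Hence $M$ stays positive definite, and at the end
$$M=H(w)+\sum_e\Delta_e\succ0,\qquad \log\det M=-\sum_e\log\det R(w_e)-\sum_e\log\det K_e. \tag{3.1}$$
In particular, for all $y\in\mathbb R^n$,
$$y^TH(w)y\ge-2\|y\|_\infty^2\sum_e\|\Delta_e\|. \tag{3.2}$$

Suppose that the degrees are at most $D$ and $|w_e|\le\beta<1$, and set $\Lambda=1+D/(1-\beta)$. Then $M\preceq\Lambda I$ throughout, so $0\prec K_e\preceq\Lambda I_2$ and $|z_e|\le\Lambda$.

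**Theorem 1.** *Given $D$ and $\beta<1$, there are $c,C>0$ with the following property. For all $\delta\in(0,1)$ and $L\ge1$ there is $g$ such that, for every graph of maximum degree at most $D$ and girth at least $g$, all weights $|w_e|\le\beta$, and every edge order,*
$$c\sum_e\|\Delta_e\|^2\le\sum_ez_ew_e+C\,\mathcal E,\qquad \mathcal E=\delta\sum_{\ell=0}^LZ_\ell(w^2)+Z_{L+1}(w^2). \tag{3.3}$$

If $Z_\ell(w^2)/n$ decays geometrically, then $\mathcal E/n$ can be made arbitrarily small. In that case (3.2) and (3.3) give a dichotomy. Either $H(w)$ is almost nonnegative on bounded vectors, or FIT predicts the weights before reading them. We use both directions.

## 4 Analysis of sign prediction under the SSBM

### 4.1 Signed stochastic block model on a graph

Let $G$ be any graph with $m\ge1$ edges. The labels $\sigma_i$ are independent and uniform on $[k]$. An edge gets the sign $+1$ if its endpoints have equal labels, and $-1$ otherwise. Each sign is then flipped independently with probability $\eta_e$, giving the observation $A_e$. The graph, $k$ and the noise levels are known.

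Set $X^*_{ij}=k\mathbf 1\{\sigma_i=\sigma_j\}-1$, which has mean zero for $i\ne j$. Let $q_e=\eta_e+(1-2\eta_e)/k$ be the probability that $A_e=1$. Define the *score* and the *strength* of $e$ by
$$\lambda_e=\frac{1-2\eta_e}{k}\left(\frac{\mathbf 1\{A_e=1\}}{q_e}-\frac{\mathbf 1\{A_e=-1\}}{1-q_e}\right),\qquad \theta_e=\frac{(1-2\eta_e)^2}{k^2q_e(1-q_e)}.$$
For $k=2$ we have $\theta_e=(1-2\eta_e)^2$.

Take an orthonormal basis $\chi^1,\dots,\chi^{k-1}$ of the mean-zero functions on $[k]$ under the uniform measure. Put $x_i^a=\chi^a(\sigma_i)$ and $x_i=x_i^1$, so that $X^*_{ij}=\sum_ax^a_ix^a_j$. Since $\mathbb P(A_e=1\mid\sigma)=q_e+(1-2\eta_e)X_e^*/k$, for $e=\{i,j\}$ we have
$$|\lambda_e|\le1,\quad \mathbb E[\lambda_e\mid\sigma]=\theta_eX_e^*,\quad \mathbb E[\lambda_e^2\mid\sigma_i]=\theta_e,\quad \mathbb E[\lambda_ex_j\mid\sigma_i]=\theta_ex_i. \tag{4.1}$$
Along a path, the signs are independent.

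### 4.2 Theoretical results for sign prediction

The signs are revealed in a known, arbitrary order. Before seeing $A_e$, a *predictor* outputs $\hat z_e\in[-1,1]$. Its *advantage* is
$$\operatorname{Adv}=\frac1m\sum_e\mathbb E[\hat z_eX^*_e].$$
A predictor that ignores the signs has advantage zero. A predictor with advantage $c$, scaled by $c$, improves on the trivial mean squared error by at least $c^2$. It also predicts any one held-out edge from all the others.

Let $G_\theta$ retain each edge independently with probability $\theta_e$. Let $\operatorname{cyc}$ denote the cycle rank: edges, minus vertices, plus components.

**Theorem 2.** *Fix $k\ge2$, $\eta_0<1/2$ and $\varepsilon\in(0,1)$, and assume $\eta_e\le\eta_0$ for all $e$.*

1. *There are $c>0$ and a deterministic polynomial-time predictor such that, for every graph and every edge order,*
$$\mathbb E\operatorname{cyc}(G_\theta)\ge\varepsilon m\quad\Longrightarrow\quad\operatorname{Adv}\ge c.$$
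2. *If $k=2$, then every predictor satisfies*
$$\operatorname{Adv}\le(1-2\eta_0)^{-1}\sqrt{\mathbb E\operatorname{cyc}(G_\theta)/m}.$$

**Corollary 1.** *Suppose that all edges have the same noise level, with strength $\theta$. The conclusion of part 1 holds for every graph whose average degree $d$ satisfies $\theta(d-1)\ge1+\varepsilon$.*

The corollary is sharp for $k=2$. On $d$-regular graphs of growing girth, $\theta(d-1)\le1$ gives $\mathbb E\operatorname{cyc}(G_\theta)=o(m)$.

**Proof sketch.** Many short cycles make prediction easy, so we may assume large girth. We use the damped scores $w_e=t\lambda_e$. They transmit signal at rate $t\theta_e$ and variance at rate $t^2\theta_e$. We choose $t$ so that the first rate is supercritical and the second is subcritical. Survival probabilities of the percolation then produce a bounded vector $y$ with $\mathbb E\,y^TH(w)y\le-cn$. Subcriticality makes $\mathcal E$ small, and Theorem 1 forces FIT to have an advantage. Details are in Appendix C.

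## 5 Theoretical analysis of a semidefinite SPONGE

Now let $G$ contain each pair independently with a known probability $p_{ij}$, independently of the labels. The noise levels $\eta_{ij}\in[0,1/2]$ are arbitrary. We assume only that, for a fixed $d\ge1$,
$$\max_i\sum_jp_{ij}\le d,\qquad \max_{i,j}p_{ij}\to0\quad(n\to\infty). \tag{5.1}$$
The convergence may be arbitrarily slow. Let $S_{ij}=p_{ij}\theta_{ij}$, with zero diagonal, and define the *margin*
$$\operatorname{mar}(S)=\frac1n\max_{f\in[0,1]^n}\left(f^TSf-\|f\|^2\right).$$
If all rows of $S$ sum to $\rho$, the margin is $\max\{\rho-1,0\}$.

Under (5.1) the graph may consist of many separate pieces, whose labels cannot be aligned. We therefore first score a bipartition $\hat\sigma\in\{\pm1\}^n$ on the pairs that could have been measured:
$$\operatorname{Ag}(\hat\sigma)=\frac1n\sum_{i,j}S_{ij}\hat\sigma_i\hat\sigma_jX^*_{ij}.$$
The pairs that were actually sampled contribute $o(1)$ to this sum, so memorizing the observed signs achieves nothing.

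The algorithm takes $w_{ij}=t_{ij}\lambda_{ij}$, with damping factors $t_{ij}$ computed from $S$. It then solves and rounds the program
$$\min\ \langle H(w),X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{ii}\le1. \tag{5.2}$$
When the noise levels and the row sums are constant, so is $t_{ij}$, and $H(w)$ is the SPONGE matrix of Remark 1.

**Theorem 3.** *Fix $k$, $d$ and $\varepsilon\in(0,1)$, and assume (5.1).*

1. *There are $c>0$ and a randomized polynomial-time algorithm which, if $\operatorname{mar}(S)\ge\varepsilon$, achieves $\operatorname{Ag}(\hat\sigma)\ge c$ with probability $1-o(1)$. This remains true if an adversary who sees the labels and the data inserts, deletes or flips up to $cn$ edges.*
2. *If $k=2$ and $\operatorname{mar}(S)\to0$, then $\mathbb E\operatorname{Ag}(\hat\sigma)\to0$ for every estimator.*

For example, subsample any regular graph of growing degree, such as a hypercube, to expected degree $d$, and use a common noise level $\eta$. With $q=\eta+(1-2\eta)/k$, the condition becomes
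$$d(1-2\eta)^2>k^2q(1-q),$$
exactly as for the complete graph.

**Theorem 4.** *Fix $k$, $d$ and $\varepsilon\in(0,1)$, and assume (5.1). Suppose that the two largest eigenvalues of $S$ satisfy $\rho_1\ge1+\varepsilon$ and $\rho_2\le(1-\varepsilon)\rho_1$. Suppose also that the leading unit eigenvector $v$ satisfies $\|v\|_\infty\le1/(\varepsilon\sqrt n)$. Then there are $c>0$ and a randomized polynomial-time algorithm such that, with probability $1-o(1)$ and even after $cn$ adversarial edits,*
$$\frac1{n^2}\sum_{i,j}\hat\sigma_i\hat\sigma_jX^*_{ij}\ge c.$$

This is weak recovery in the sense of [AS18]: the bipartition splits two of the clusters in proportions that differ by a constant.

**Proof sketch.** A test vector shows that (5.2) has value at most $-cn$. It remains to exclude spurious solutions. For the analysis only, we add many weak edges that cancel the conditional mean of the weights. The resulting weights are unpredictable, so Theorem 1 makes their Bethe Hessian almost nonnegative. Any negativity of the original matrix must therefore come from the planted labels. Details are in Appendix D.

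## 6 Discussion and future directions

The KS bound is sufficient for efficient inference in signed networks whatever the geometry of the measurements, and it is necessary for two clusters. We prove no converse for $k\ge3$. Already in the unsigned block model, exponential-time methods beat the KS bound when $k$ is large [AS18]. Our constants $c$ are small, and the algorithms use the model parameters.

Natural next questions are: (i) whether the Bayes-optimal advantage can be reached efficiently on every graph when $k=2$; (ii) whether Theorem 4 extends to the hypercube, whose spectral gap vanishes slowly; and (iii) whether FIT can be approximated in nearly linear time.

## Appendix A. Useful tools

Besides the inequalities of Bernstein, McDiarmid, Efron–Stein and Harris, we use three known results.

**Klein's inequality.** If $\Psi$ is concave and $C^1$, and $M,H$ are symmetric, then
$$\operatorname{Tr}\Psi(M)\le\operatorname{Tr}\Psi(H)+\langle\Psi'(H),M-H\rangle.$$

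**Information percolation** [AB20, Theorem 3.6 and Proposition 3.2 of the arXiv version]. Let $k=2$, and let $G$ be fixed, or random and independent of the labels. For all vertices $i,j$,
$$\mathbb E\big[\mathbb E[X^*_{ij}\mid A]^2\big]\le\mathbb P(i\text{ and }j\text{ are connected in }G_\theta). \tag{A.1}$$

**Counting walks** [AHL02]. A graph with $m$ edges, minimum degree at least $2$ and average degree $d$ has at least $2m(d-1)^{\ell-1}$ oriented non-backtracking walks of length $\ell$.

We also need an identity of Ihara–Bass type.

**Lemma 1.** *Given $u\in\mathbb R^n$ and any message vector $\mu$, put*
$$y_i=u_i+\sum_{j\sim i}w_{ij}\mu_{j\to i},\qquad r_{i\to j}=u_i+(B_w\mu)_{i\to j}-\mu_{i\to j}.$$
*Then $H(w)y=u+\sum_eH_er_e$. If $|w_e|\le\beta$ for all $e$, then*
$$|y^TH(w)y-y^Tu|\le C_\beta(\|\mu\|+\|r\|)\|r\|. \tag{A.2}$$
*On a tree, $H(w)\succ0$, and $(H(w)^{-1})_{ab}$ is the product of the weights on the path from $a$ to $b$.*

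*Proof.* By definition, $y_e=R(w_e)\mu_e+r_e$. The vector $H_eR(w_e)\mu_e=(I_2-R(w_e))\mu_e$ has $i$-th coordinate $-w_{ij}\mu_{j\to i}$. Summing over edges proves the identity. Applying Cauchy–Schwarz to $\sum_ey_e^TH_er_e$ gives (A.2).

On a tree, take $u=e_a$. Let $\mu_{i\to j}$ be the product of the weights from $a$ to $i$ if $a$ lies on the side of $i$, and zero otherwise. Then $r=0$, which identifies the inverse. Since $H(tw)$ is invertible for all $t\in[0,1]$ and $H(0)=I$, it is positive definite. ∎

## Appendix B. Proof of Theorem 1

Constants depend only on $D$ and $\beta$. Define $\Psi(z)=\log(z+\delta)$ for $z\ge0$, and $\Psi(z)=\log\delta+z/\delta$ for $z<0$. This function is concave and $C^1$. For $t\in[0,1]$ put $\Gamma_t=\Psi'(H(tw))$.

### B.1 Step 1: The edge blocks of $\Gamma_t$

We claim that
$$\sum_e\big\|(\Gamma_t)_{[e]}-R(tw_e)\big\|\le C\mathcal E. \tag{B.1}$$
Since $Z_\ell(t^2w^2)\le Z_\ell(w^2)$, it suffices to treat $t=1$. Write $H=H(w)$, and note that $\|H\|\le\Lambda$.

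Choose a polynomial $p$ that is within $\delta$ of $\Psi'$ on $[-\Lambda,\Lambda]$. Let $L'\ge\max\{\deg p,L+1\}$ and $g=2L'+3$. The vertices within distance $L'$ of $e$ induce a tree $\mathcal T$.

Let $H'$ be the principal submatrix of $H$ on $\mathcal T$. It equals the Bethe Hessian of $\mathcal T$ plus a nonnegative diagonal matrix, so $H'\succ0$. Also $p(H)_{[e]}=p(H')_{[e]}$. Therefore $(\Gamma_1)_{[e]}$ is within $2\delta$ of
$$\Gamma'=\big((H'+\delta I)^{-1}\big)_{[e]}.$$
By Lemma 1, $\Gamma'\preceq R(w_e)$.

For a lower bound, fix $i\in e$, and let $Z_\ell(i)$ be the part of $Z_\ell(w^2)$ coming from walks that start at $i$. Let $y_a$ be the product of the weights from $i$ to $a$ if their distance is at most $L$, and zero otherwise. Apply Lemma 1 to the ball of radius $L$ around $i$, and add the contribution of the edges leaving that ball. This gives
$$y^TH'y\le1+\frac{Z_{L+1}(i)}{1-\beta^2},\qquad \|y\|^2=\sum_{\ell\le L}Z_\ell(i).$$
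Hence
$$\Gamma'_{ii}\ge2y_i-y^T(H'+\delta I)y\ge1-\delta\sum_{\ell\le L}Z_\ell(i)-\frac{Z_{L+1}(i)}{1-\beta^2}.$$
The positive semidefinite matrix $R(w_e)-\Gamma'$ has norm at most its trace. Summing over $e$ proves (B.1).

### B.2 Step 2: Putting it together

We have
$$\frac{d}{dt}\operatorname{Tr}\Psi(H(tw))=\sum_e\Big\langle(\Gamma_t)_{[e]},\frac d{dt}R(tw_e)^{-1}\Big\rangle .$$
By (B.1), replacing $(\Gamma_t)_{[e]}$ by $R(tw_e)$ changes the sum by at most $C\mathcal E$. Each term then becomes $-\frac d{dt}\log\det R(tw_e)$. Integrating, and using $\operatorname{Tr}\Psi(I)\le\delta n$, we obtain
$$\operatorname{Tr}\Psi(H)\le-\sum_e\log\det R(w_e)+C\mathcal E.$$

Since $M\succ0$, Klein's inequality and (B.1) give
$$\log\det M\le\operatorname{Tr}\Psi(M)\le-\sum_e\log\det R(w_e)+\sum_e\langle R(w_e),\Delta_e\rangle+C\mathcal E.$$
Here $\langle R(w_e),\Delta_e\rangle=2-\operatorname{Tr}K_e+2z_ew_e$. Comparing with (3.1), the terms $\log\det R(w_e)$ cancel exactly, and
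$$\sum_e\big(\operatorname{Tr}K_e-2-\log\det K_e\big)\le2\sum_ez_ew_e+C\mathcal E.$$
Finally, $z-1-\log z\ge(z-1)^2/(2\Lambda^2)$ on $(0,\Lambda]$. Applying this to the eigenvalues of $K_e$ proves (3.3). ∎

**Remark 2 (precision).** After each update we may add a positive semidefinite block of norm at most $\delta^2/D$, chosen so that the entries of $M$ become dyadic numbers of bounded length. This can only increase $\det M$. It increases $\Lambda$ by at most $1$, and adds $O(\delta n)$ in Step 2. It adds $O(\delta^2n\|y\|_\infty^2)$ to the error in (3.2). None of this affects the arguments below, so FIT runs in polynomial bit complexity.

## Appendix C. Proof of Theorem 2 and Corollary 1

In Steps 1–3 the degrees are at most $D$, and constants may depend on $D$, $\beta$ and $k$.

For weights $s_e\in[0,1]$, define message vectors by
$$f^0=\mathbf 1,\qquad f^{\ell+1}=\min\{\mathbf 1,B_sf^\ell\},$$
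and let $a_\ell(s)$ be the sum of the entries of $f^\ell$, divided by $n$. This is the minimum-cutset recursion on a tree; compare [Lyo90]. The vector $f^\ell$ is nonincreasing in $\ell$ and nondecreasing in $s$.

### C.1 Step 1: Percolation gives a negative direction

**Lemma 2.** *For every $\kappa>0$ there are $\kappa'(\kappa)>0$ and an integer $L=L(\kappa)>\log_2(D/\kappa)$ with the following property. If $0\le\omega_e\le\beta$ and $a_L(\beta\omega)\ge\kappa$, then some $\phi\in[0,1]^n$ satisfies $\phi^TH(\omega)\phi\le-\kappa'n$.*

*Proof.* Define $h^0=\mathbf 1$ and
$$h^{\ell+1}_{i\to j}=1-\prod_{l\sim i,\ l\ne j}(1-\omega_{il}h^\ell_{l\to i}).$$
Let $f^\ell$ be the recursion for the weights $\beta\omega$, and put $\alpha=1-\beta$. Then $h^\ell\ge\alpha f^\ell$ by induction, because
$$1-e^{-\alpha f/\beta}\ge\frac{\alpha f}{\beta+\alpha f}\ge\alpha f\qquad(0\le f\le1).$$

The sequence $h^\ell$ is nonincreasing. So for some $\ell<L$, the vectors $h=h^\ell$ and $h'=h^{\ell+1}$ satisfy $\|h-h'\|_1\le Dn/L$. Below, $\approx$ denotes equality up to errors whose absolute values sum, over all vertices or edges, to $O(n/L)$.

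At a vertex $i$, take independent Bernoulli variables $\xi_j$, $j\sim i$, with means $\omega_{ij}h_{j\to i}$. Let $N_i$ be their sum, and put
$$\phi_i=\mathbb P(N_i\ge1),\qquad \pi_i=\mathbb P(N_i\ge2).$$
For $e=\{i,j\}$ we have $1-\phi_i=(1-h'_{i\to j})(1-\omega_eh_{j\to i})$. Therefore
$$\phi_e\approx R(\omega_e)h_e-\omega_eh_{i\to j}h_{j\to i}\,(1,1)^T.$$
Also $\omega_eh_{i\to j}h_{j\to i}\approx\mathbb P(\xi_j=1,\ N_i\ge2)$. It follows that
$$\begin{aligned}(H(\omega)\phi)_i&=\phi_i-\sum_{j\sim i}\omega_{ij}\big(R(\omega_{ij})^{-1}\phi_{\{i,j\}}\big)_j\\ &\approx\mathbb P(N_i\ge1)-\mathbb EN_i+\sum_{j\sim i}\frac{\omega_{ij}}{1+\omega_{ij}}\,\mathbb P(\xi_j=1,\ N_i\ge2)\\ &=\mathbb E\Big[\Big(1-\sum_{j\sim i}\frac{\xi_j}{1+\omega_{ij}}\Big)\mathbf 1\{N_i\ge2\}\Big]\le-\frac\alpha2\pi_i .\end{aligned}$$
Since $\pi_i\le\phi_i\le1$,
$$\phi^TH(\omega)\phi\le-\frac\alpha2\sum_i\pi_i^2+O(n/L). \tag{C.1}$$

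It remains to bound $\sum_i\pi_i^2$ from below. The second largest mean among the $\xi_j$ is at most $\sqrt{\pi_i}$, and $h'_{j\to i}\le\phi_j$. Hence
$$\phi_i\le\beta\max_{j\sim i}\phi_j+D\sqrt{\pi_i}+\max_{j\sim i}(h-h')_{j\to i}.$$
Choose $b\ge4$ with $\beta D^{1/b}\le(1+\beta)/2$, and take $\ell_b$ norms. This gives
$$\sum_i\phi_i^b\le C\Big(\sum_i\pi_i^2+\frac nL\Big).$$
On the other hand, $\sum_i\phi_i\ge\|h'\|_1/D\ge\alpha\kappa n/D$. So $\sum_i\pi_i^2\ge c\kappa^bn$ once $L$ is large. Taking $L$ larger still, (C.1) proves the lemma. ∎

### C.2 Step 2: Choosing the damping

**Lemma 3.** *For any $s$ and $L\ge1$, one can delete at most $2a_L(s)n$ edges so that, in the remaining graph, $\|B_s^\ell\mathbf 1\|_\infty\le2D^L2^{-\ell/L}$ for all $\ell$.*

*Proof.* Delete every edge on which $f^L>1/2$ in some orientation. Recompute the recursion in the remaining graph. By monotonicity, $f^j\le1/2$ for all $j\ge L$, and so $f^{j+1}=B_sf^j$ for these $j$.

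Let $m_\ell=\max_{0\le j\le L}\|B_s^{\ell+j}\mathbf 1\|_\infty$. Induction on $j$ gives $B_s^{\ell+j}\mathbf 1\le m_\ell f^j$ for all $j\ge0$. For $j\le L$ the induction uses the definition of $m_\ell$, and for larger $j$ it uses that the recursion is linear. Thus $m_{\ell+L}\le m_\ell/2$, while $m_0\le D^L$. ∎

**Lemma 4.** *For every $\kappa_0>0$ there are $\kappa_*,C_*>0$ and $\gamma<1$ with the following property. If $a_{L(\kappa_0)}(\beta^3\theta)\ge\kappa_0$, then one can compute in polynomial time a number $t\in(0,\beta]$ and a spanning subgraph on which*
$$\min_{\phi\in[0,1]^n}\phi^TH(t\theta)\phi\le-\kappa_*n,\qquad Z_\ell(t^2\theta)\le C_*\gamma^\ell n\quad\text{for all }\ell. \tag{C.2}$$

*Proof.* Set $\kappa_{j+1}=(1-\beta)\kappa'(\kappa_j)/8$ and $L_j=L(\kappa_j)$. Let $j\ge0$ be the least index such that
$$a_{L_{j+1}}(\beta^{j+4}\theta)<\kappa_{j+1}.$$
This inequality holds once $\beta^{j+4}D\le1/2$, because its left side is then at most $D2^{-L_{j+1}}$. So $j$ is bounded in terms of $\beta$ and $D$.

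Put $t=\beta^{j+2}$. By minimality of $j$, or by hypothesis if $j=0$, we have $a_{L_j}(\beta t\theta)\ge\kappa_j$. Lemma 2 gives $\phi$ with $\phi^TH(t\theta)\phi\le-\kappa'(\kappa_j)n$.

Since $t^2\le\beta^{j+4}$, Lemma 3 gives geometric decay of $Z_\ell(t^2\theta)$ after deleting at most $2\kappa_{j+1}n$ edges. Each deletion changes $\phi^TH(t\theta)\phi$ by at most $2/(1-\beta)$. The total change is thus at most $\kappa'(\kappa_j)n/2$. As $j$ takes finitely many values, the constants are uniform. ∎

### C.3 Step 3: A negative direction for the observed weights

**Lemma 5.** *Assume (C.2), and let $w_e=t\lambda_e$. There is $K$, depending only on the constants in (C.2) and on $D,\beta,k$, such that if the girth is at least $K$, then some random vector $y$ satisfies*
$$\|y\|_\infty\le K,\qquad \mathbb E\,y^TH(w)y\le-\kappa_*n/2.$$
*The proof uses only the law of the model on subtrees of diameter less than $K$.*

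*Proof.* Write $\omega=t\theta$ and $s=t^2\theta$. Take a minimizer $\phi$ in (C.2), and put $h_e=R(\omega_e)^{-1}\phi_e$ and $b=H(\omega)\phi$. These vectors are bounded, and
$$\phi_i=b_i+\sum_{j\sim i}\omega_{ij}h_{j\to i},\qquad h_{i\to j}=b_i+(B_\omega h)_{i\to j}.$$
Define
$$\mu^0_{i\to j}=h_{i\to j}x_i,\qquad \mu^{\ell+1}_{i\to j}=b_ix_i+(B_w\mu^\ell)_{i\to j}.$$
Then $\mu^{\ell+1}-\mu^\ell=B_w^\ell\zeta$, where
$$\zeta_{i\to j}=\sum_{l\sim i,\ l\ne j}h_{l\to i}\,(w_{il}x_l-\omega_{il}x_i).$$

Consider the tree rooted at $i$ and growing away from $j$. The entry $(B_w^\ell\zeta)_{i\to j}$ is a sum, over the vertices at depth $\ell$, of a path product times an entry of $\zeta$. Condition on all labels and signs down to depth $\ell$, and on $\sigma_j$ and $A_{ij}$. These entries of $\zeta$ are then independent and bounded, and they are centered by (4.1). Consequently
$$\mathbb E\|B_w^\ell\zeta\|^2\le CZ_\ell(s)\le C\gamma^\ell n.$$
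By the triangle inequality, $\mathbb E\|\mu^L\|^2\le Cn$, with $C$ independent of $L$.

Apply Lemma 1 with $u=b\circ x$ and $\mu=\mu^L$, so that $r=B_w^L\zeta$. Since the increments are conditionally centered, (4.1) gives
$$\mathbb E[x_iy_i]=b_i+\sum_{j\sim i}\omega_{ij}h_{j\to i}=\phi_i.$$
Thus (A.2) yields
$$\mathbb E\,y^TH(w)y\le b^T\phi+C\gamma^{L/2}n\le-\kappa_*n+C\gamma^{L/2}n.$$
Fix $L$ so that the last term is at most $\kappa_*n/2$. Both $\|y\|_\infty$ and the diameters of the subtrees used are then bounded by a constant $K$. ∎

### C.4 Step 4: Reduction to bounded degree and large girth

Note that $\theta_e\ge\theta_0:=4(1-2\eta_0)^2/k^2$. Put $D=\lceil8/\varepsilon\rceil$ and $\kappa_0=\varepsilon/8$, and choose a rational $\beta<1$ with $\beta^3\ge1-\varepsilon/4$. Let $g$ be a large constant, to be fixed in Step 5. Greedily find a maximal family of edge-disjoint cycles of length less than $g$.

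Suppose first that these cycles cover at least $\varepsilon m/4$ edges. On the last edge $e$ of each cycle, predict the product of the scores of the other edges of that cycle. On all other edges, predict zero. By (4.1),
$$\mathbb E[\hat z_eX_e^*]=(k-1)\prod_{e'\ne e}\theta_{e'}\ge\theta_0^g,$$
where the product runs over the cycle. So $\operatorname{Adv}\ge\varepsilon\theta_0^g/(4g)$.

Otherwise delete these cycles, leaving girth at least $g$. Discard isolated vertices. Split each vertex $i$ into $\lceil\deg(i)/D\rceil$ copies of degree at most $D$, each carrying the label $\sigma_i$. Call the result $G'$, and from now on let $n$ be its number of vertices. Then $m/D\le n\le2m$.

Two copies of one vertex are at distance at least $g$ in $G'$, since a path between them projects to a closed trail. Hence $G'$ has girth at least $g$, and on every subtree of diameter less than $g$ its labels and signs follow the SSBM.

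Deleting an edge, or splitting off one copy, lowers the cycle rank by at most one. At most $2m/D$ copies were added. Passing from $\theta$ to $\beta^3\theta$ removes at most $\varepsilon m/4$ further edges in expectation. Therefore
$$\mathbb E\operatorname{cyc}(G'_{\beta^3\theta})\ge\varepsilon m/4.$$

The cycle rank is at most the number of edges lying on cycles. Let $L_0=L(\kappa_0)$ and $g>2L_0+2$. If $\{i,j\}$ lies on a retained cycle, then a retained path of length $L_0$ leaves $i$ and avoids $j$. By induction and the union bound, this has probability at most $f^{L_0}_{i\to j}$, computed with the weights $\beta^3\theta$. Thus, on $G'$,
$$a_{L_0}(\beta^3\theta)\ge\kappa_0. \tag{C.3}$$

### C.5 Step 5: Putting it together

Apply Lemma 4 to $G'$, and run FIT on the resulting subgraph with $w_e=t\lambda_e$, in the given order. Lemma 5 and (3.2) give
$$\mathbb E\sum_e\|\Delta_e\|\ge\frac{\kappa_*n}{4K^2}.$$
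By Cauchy–Schwarz, $\mathbb E\sum_e\|\Delta_e\|^2\ge c_1n$, where $c_1>0$ does not depend on $g$.

For $\ell<g$ we have $\mathbb EZ_\ell(w^2)=Z_\ell(t^2\theta)$. So $\mathbb E\,\mathcal E\le C(\delta+\gamma^L)n$. Choose $\delta$ small, then $L$ large, and finally $g$ large enough for Theorem 1 and for all previous steps. Then (3.3) gives
$$\mathbb E\sum_ez_ew_e\ge c_2n.$$

Given $\sigma$, the sign $A_e$ is independent of the earlier signs. Hence $\mathbb E[z_ew_e]=t\theta_e\,\mathbb E[z_eX_e^*]$. Output $\hat z_e=t\theta_ez_e/\Lambda$ on the edges that were kept, and zero on the others. This gives $\operatorname{Adv}\ge c_2/(D\Lambda)$ and proves part 1.

For part 2, let $\pi_e$ be the probability that the endpoints of $e$ are connected in $G_\theta$ by edges preceding $e$. Adding edges one at a time shows that $\mathbb E\operatorname{cyc}(G_\theta)=\sum_e\theta_e\pi_e$. By (A.1), $\mathbb E[\hat z_eX^*_e]\le\sqrt{\pi_e}$. Cauchy–Schwarz and $\theta_e\ge(1-2\eta_0)^2$ finish the proof. ∎

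*Proof of Corollary 1.* Repeat Step 4 with a sufficiently small tolerance $\varepsilon'=\varepsilon'(\varepsilon,\theta_0)$ in place of $\varepsilon$. Only (C.3) needs a new argument.

The average degree of $G'$ satisfies $d'\ge(1-\varepsilon'/4)/(1/d+1/D)$. So with $s=\beta^3\theta$ we can arrange $s(d'-4\kappa_0-1)>1$.

If (C.3) failed, Lemma 3 would give a spanning subgraph of average degree $d''\ge d'-4\kappa_0$ on which $Z_\ell(s)\to0$ as $\ell\to\infty$. Since $d''>2$, its 2-core is nonempty and has average degree at least $d''$. By [AHL02], $Z_\ell(s)\ge s^\ell(d''-1)^{\ell-1}\to\infty$, a contradiction. ∎

## Appendix D. Proof of Theorems 3 and 4

Assume (5.1), and fix $\beta<1$. Let $t_{ij}\in[0,\beta]$ be symmetric, and put
$$T=(t_{ij}S_{ij}),\qquad V=(t_{ij}^2S_{ij}).$$
Let $H=H(w)$, where $w_{ij}=t_{ij}\lambda_{ij}$ on the edges of $G$.

**Proposition 1.** *Suppose that $\|V\|\le\beta$.*

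(a) *If some $\phi\in[-1,1]^n$ satisfies $\phi^T(T-I)\phi\ge\kappa n$, then $\min_{y\in[-1,1]^n}y^THy\le-cn$ with probability $1-o(1)$, where $c=c(k,d,\beta,\kappa)>0$.*

(b) *For each of the polynomials $Q(z)=-z$ and $Q(z)=z^2(1-z)(3+z)/4$, uniformly over $y\in[-1,1]^n$,*
$$y^THy\ge\sum_{a=1}^{k-1}(x^a\circ y)^TQ(T)(x^a\circ y)-o_{\mathbb P}(n).$$

Steps 1–3 prove the proposition.

### D.1 Step 1: A negative direction

Use the construction of Lemma 5 on $G$, with $h_{i\to j}=\phi_i$ and $b=(I-T)\phi$. Lemma 1 holds on every graph, so (A.2) still applies. The first increment is now
$$\zeta_{i\to j}=\sum_{l\sim i,\ l\ne j}w_{il}\phi_lx_l-(T\phi)_ix_i .$$

Fix $L$. The quantities $x_iy_i$, $\sum_{j\sim i}(\mu^L_{j\to i})^2$ and $\sum_{j\sim i}r_{j\to i}^2$ are functions of the ball of radius $L+2$ around $i$. They are bounded by a polynomial in the size of this ball, and all moments of that size are bounded uniformly in $i$ and $n$.

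Consider the branching process in which a vertex of type $j$ has $\operatorname{Poisson}(p_{jl})$ children of type $l$, with labels and signs drawn from the SSBM on the resulting tree. Breadth-first exploration couples the ball to this process with failure probability $O_L(\max p_{ij})=o(1)$. We may therefore compute the three expectations on the tree, up to an error $o(1)$ for each root.

On the tree, (4.1) shows that each entry of $\zeta$ is conditionally centered, with bounded conditional variance. The expected sum of squared path products at depth $\ell$ below a vertex of type $j$ is $(V^\ell\mathbf 1)_j$. Moreover,
$$\sum_{i,j}p_{ij}(V^\ell\mathbf 1)_j\le d\beta^\ell n,\qquad \mathbb E[x_iy_i]=b_i+(T\phi)_i=\phi_i.$$
Exactly as in Lemma 5, with $C$ independent of $L$,
$$\mathbb E\,y^THy\le-\kappa n+C\beta^{L/2}n+o(n).$$

Fix $L$ large. Setting to zero the entries with $|y_i|>K$ changes $y^THy$ by at most
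$$K^{-1}\sum_{i,j}|H_{ij}|\,(|y_i|+|y_j|)^3,$$
whose expectation is $O_L(n/K)$. Taking $K$ large and rescaling gives $\mathbb E\min_{y\in[-1,1]^n}y^THy\le-2cn$.

Resampling the presence and the flip of one pair changes the minimum by $O(1)$, and does so with probability at most $2p_{ij}$. Resampling $\sigma_i$ changes it by $O(\deg i)$. By Efron–Stein its variance is $O(n)$. This proves (a).

### D.2 Step 2: Canceling the mean

Fix a large integer $N$. Let $\tilde G$ contain each pair independently with probability $(N+1)p_{ij}$. Declare each of its edges *real* with probability $1/(N+1)$, and *auxiliary* otherwise. The real edges have the law of $G$, and we identify them with $G$.

Put $\tilde w_e=t_e\lambda_e$ on real edges, and $\tilde w_e=-t_e\theta_eX_e^*/N$ on auxiliary edges. For large $N$ these weights are bounded by $\beta$. Conditionally on $(\sigma,\tilde G)$, they are independent, and they are centered by (4.1).

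Delete all edges at vertices of degree greater than $D$. Delete also all edges on cycles shorter than $g_n$. Call the resulting graph $F$, and let $\tilde H$ be its Bethe Hessian with the weights $\tilde w$.

The first deletion removes $O(N^2n/D)$ edges in expectation. The expected number of $\ell$-cycles in $\tilde G$ is at most $(N+1)^\ell d^{\ell-1}n\max p_{ij}$. So the second deletion removes $o(n)$ edges in expectation if $g_n\to\infty$ slowly enough.

Averaging over the labels as well,
$$(N+1)p_{ij}\,\mathbb E[\tilde w_{ij}^2\mid ij\in\tilde G]\le(1+k/N)V_{ij}.$$
Take $N$ large enough that $\gamma=(1+k/N)\beta<1$. By independence along paths, on $F$ we have
$$\mathbb EZ_\ell(\tilde w^2)\le\gamma^\ell n\qquad(\ell<g_n). \tag{D.1}$$

Run FIT on $F$ in a fixed order. Conditional centering gives $\mathbb E\sum_ez_e\tilde w_e=0$. Since $\delta$ and $L$ are arbitrary, Theorem 1 and (D.1) give $\mathbb E\sum_e\|\Delta_e\|^2=o(n)$. By Cauchy–Schwarz and (3.2), for all fixed $N$, $D$ and $K$,
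$$\min_{\|y\|_\infty\le K}y^T\tilde Hy\ge-o_{\mathbb P}(n). \tag{D.2}$$

We next compare $\tilde H$ with $H$. Up to entries of size $O(N^{-2})$, the block $H_e$ of an auxiliary edge has zero diagonal and off-diagonal entries $t_e\theta_eX_e^*/N$. Summed over all auxiliary edges of $\tilde G$, these off-diagonal parts have conditional mean $T\circ X^*$ given $\sigma$.

For a fixed pair of sign vectors, the corresponding bilinear form is a sum of independent terms of size $O(1/N)$, with total variance $O(n/N)$. Bernstein's inequality and a union bound over the $4^n$ pairs bound its expected largest deviation by $O(n/\sqrt N)$. Hence, with $C$ independent of $N$ and $D$,
$$\mathbb E\max_{y\in[-1,1]^n}\big|y^T(\tilde H-H-T\circ X^*)y\big|\le C\Big(\frac1{\sqrt N}+\frac{N^2}D\Big)n+o(n). \tag{D.3}$$

We have $y^T(T\circ X^*)y=\sum_a(x^a\circ y)^TT(x^a\circ y)$. Combine (D.2) and (D.3), letting first $n$, then $D$, then $N$ tend to infinity. This proves (b) for $Q(z)=-z$.

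### D.3 Step 3: Isolating the leading eigenvector

Fix $N$ and $D$, and let
$$\Phi=\{T\psi:\|\psi\|_\infty\le(1+d)\sqrt k\}.$$
Its elements are bounded in sup norm. Since $\operatorname{Tr}T^2\le dn\max p_{ij}=o(n)$, only $o(n)$ eigenvalues of $T$ exceed any fixed constant in absolute value. Therefore, for each fixed $\delta>0$, the set $\Phi$ has a Euclidean $\delta\sqrt n$-net of size $e^{o(n)}$.

For $\phi^1,\dots,\phi^{k-1}\in\Phi$, put $u=\sum_ax^a\circ\phi^a$. McDiarmid's inequality and a union bound over the nets give, uniformly,
$$\|u\|^2=\sum_a\|\phi^a\|^2+o_{\mathbb P}(n). \tag{D.4}$$

Fix $L$. On $F$, let $\mu^0=0$ and $\mu^{\ell+1}_{i\to j}=u_i+(B_{\tilde w}\mu^\ell)_{i\to j}$. Let $\bar y$ and $r$ be the vectors that Lemma 1 associates with $u$ and $\mu^L$. Thus $\bar y_i$ sums, over paths of length at most $L$ from $i$, the path product times the value of $u$ at the endpoint. Each entry of $r$ is such a sum over paths of length exactly $L$.

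The vector $\bar y$ is bounded in sup norm. Applying (D.2) to $y-\bar y$ and using Lemma 1, we obtain, uniformly in $u$ and $y\in[-1,1]^n$,
$$y^T\tilde Hy\ge2y^Tu-\bar y^Tu-C(\sqrt n+\|\bar y\|)\|r\|-o_{\mathbb P}(n), \tag{D.5}$$
where $C$ does not depend on $L$.

Write $\mathbb E'$ for expectation given $(\sigma,\tilde G)$. Under $\mathbb E'$, the products along distinct paths from one vertex are orthogonal. Hence
$$\mathbb E'\bar y^Tu=\|u\|^2,\qquad \mathbb E'\|\bar y\|^2\le C\sum_{\ell\le L}\mathbb E'Z_\ell(\tilde w^2),\qquad \mathbb E'\|r\|^2\le C\,\mathbb E'Z_L(\tilde w^2).$$
Each of $\bar y^Tu$, $\|\bar y\|^2$ and $\|r\|^2$ changes by $O_{D,L}(1)$ when one weight changes. It changes by $O_{D,L}(\sqrt n\,\|u-u'\|)$ when $u$ is replaced by $u'$. By McDiarmid's inequality and the same nets, all three are within $o_{\mathbb P}(n)$ of their conditional means, uniformly in $u$.

By (D.1) and Markov's inequality, outside an event of probability $O(1/K)$ we have $\mathbb E'Z_\ell(\tilde w^2)\le K\gamma^{\ell/2}n$ for all $\ell<g_n$. The error term in (D.5) is then at most $CK\gamma^{L/4}n+o_{\mathbb P}(n)$. Let $L$, and then $K$, tend to infinity, and use (D.4). Uniformly in $y$ and the $\phi^a$,
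$$y^T\tilde Hy\ge\sum_a\Big(2(x^a\circ y)^T\phi^a-\|\phi^a\|^2\Big)-o_{\mathbb P}(n).$$

Now take $\phi^a=\frac12T(I+T)(x^a\circ y)\in\Phi$, and apply (D.3) as before. Since
$$z(1+z)-\tfrac14z^2(1+z)^2-z=\tfrac14z^2(1-z)(3+z),$$
this completes the proof of Proposition 1. ∎

### D.4 Step 4: Rounding

Assume the hypothesis of Proposition 1(a). With probability $1-o(1)$ we have $\sum_{i,j}|H_{ij}|\le Cn$, and an approximate solution $X$ of (5.2) has $\langle H,X\rangle\le-cn/2$.

We round as in [CW04]. Draw $\xi\sim\mathcal N(0,X)$, and let $y_i$ be $\xi_i/K$ clipped to $[-1,1]$. Then $|K^2\,\mathbb Ey_iy_j-X_{ij}|=O(1/K)$. For a large constant $K$ it follows that $\mathbb E\,y^THy\le-cn/(4K^2)$. Since $|y^THy|\le Cn$, the best of $n$ independent trials satisfies
$$y^THy\le-c_3n \tag{D.6}$$
with probability $1-o(1)$.

Each adversarial edit changes $\sum_{i,j}|H_{ij}|$, and every value $y^THy$ with $y\in[-1,1]^n$, by $O(1)$. Suppose the number of edits is a sufficiently small multiple of $n$. Running the same procedure on the edited graph then still gives (D.6) for the unedited $H$, with a smaller $c_3$.

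### D.5 Step 5: Putting it together

*Proof of Theorem 3, part 1.* Let $\nu=(1+\varepsilon/2)^{1/3}$. Solve the linear program
$$\max\sum_if_i\quad\text{subject to}\quad f\in[0,1]^n,\quad Sf\ge\nu^3f.$$
A maximizer of $f^TSf-\nu^3\|f\|^2$ over $[0,1]^n$ is feasible, by first-order optimality. Its quadratic objective is at least $\varepsilon n/2$, and $f^TSf\le d\|f\|_1$. So the solution of the linear program has $\|f\|_1\ge\varepsilon n/(2d)$.

Set $\alpha_i=\sqrt{f_i/(Sf)_i}$ if $f_i>0$, and $\alpha_i=0$ otherwise. Put
$$t_{ij}=\nu\alpha_i\alpha_j\le\nu^{-2},\qquad \phi_i=\sqrt{f_i(Sf)_i/d}\in[0,1].$$
Then $T\phi=\nu\phi$. The matrix $T$ is nonnegative and supported on the coordinates where $\phi>0$, so $\|T\|=\nu$. Since $V\le\nu^{-2}T$ entrywise, $\|V\|\le1/\nu$. Also
$$\phi^T(T-I)\phi\ge(\nu-1)\|f\|^2/d\ge\kappa n$$
for some $\kappa=\kappa(\varepsilon,d)>0$. Proposition 1 therefore applies with $\beta=1/\nu$.

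By (D.6) and part (b) with $Q(z)=-z$,
$$\nu\sum_{i,j}S_{ij}X^*_{ij}(\alpha_iy_i)(\alpha_jy_j)\ge c_3n-o_{\mathbb P}(n).$$
Draw $\hat\sigma_i\in\{\pm1\}$ independently with means $\alpha_iy_i$. The matrix $S$ has zero diagonal and bounded row sums, so McDiarmid's inequality gives $\operatorname{Ag}(\hat\sigma)\ge c$ with probability $1-o(1)$. ∎

*Proof of Theorem 4.* Let $\nu=(1+\varepsilon)^{1/3}$ and $t_{ij}=\nu/\rho_1\le\nu^{-2}$. Then $\|V\|=\nu^2/\rho_1\le1/\nu$. The leading eigenvalue of $T$ is $\nu$, and all the others lie in $[-3,1]$. Proposition 1(a) applies with $\phi=\varepsilon\sqrt n\,v$.

The second polynomial in part (b) is nonnegative on $[-3,1]$. So (D.6) forces
$$\sum_a\big(v^T(x^a\circ y)\big)^2\ge c_4n$$
with probability $1-o(1)$. Draw $\hat\sigma_i\in\{\pm1\}$ independently with means $\phi_iy_i$. Then
$$\sum_{i,j}\hat\sigma_i\hat\sigma_jX^*_{ij}=\sum_a\Big(\sum_ix_i^a\hat\sigma_i\Big)^2\ge\varepsilon^2c_4n^2-o_{\mathbb P}(n^2).\qquad∎$$

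*Proof of Theorem 3, part 2.* The graph $G_\theta$ contains each pair independently with probability $S_{ij}$. By (A.1) and Cauchy–Schwarz, it suffices to show that
$$\sum_{i,j}S_{ij}\,\mathbb P(i\text{ and }j\text{ are connected in }G_\theta)=o(n).$$
Fix $L$. Connections by paths of length at most $L$ contribute at most $\sum_{\ell=1}^L\operatorname{Tr}S^{\ell+1}=o(n)$. Any other connection requires a path of length $L$ starting at $i$. By induction and Harris's inequality, such a path exists with probability at most $h_i^L$, where
$$h^0=\mathbf 1,\qquad h_i^{\ell+1}=1-\prod_j(1-S_{ij}h_j^\ell).$$

This sequence is nonincreasing. Choose $\ell<L$ such that $h=h^\ell$ and $h'=h^{\ell+1}$ satisfy $\|h-h'\|_1\le n/L$. By (5.1), uniformly in $i$,
$$(Sh)_i=-\log(1-h_i')-o(1)\ge h_i'+\tfrac12(h_i')^2-o(1).$$
Therefore
$$n\operatorname{mar}(S)\ge h^TSh-\|h\|^2\ge\tfrac12\sum_i(h_i^L)^3-\frac nL-o(n).$$
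Since $\operatorname{mar}(S)\to0$, the remaining connections contribute at most
$$d\sum_ih_i^L\le d\,(2/L+o(1))^{1/3}n.$$
Letting $L\to\infty$ completes the proof. ∎
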